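# Negative remainders in oracle inequalities for ordered smoothers in colored noise

Claude

*Autonomous unpublished manuscript*

A vector is observed in Gaussian noise with a known nonsingular covariance matrix $\Sigma$, and a finite set of ordered smoothers is given. The smallest possible remainder in an oracle inequality for the quadratic risk is found for every such $\Sigma$ and every such set, up to an additive term $260\|\Sigma\|_{\rm op}$. At a smoother with matrix $H$, this remainder equals $-G$, where $G\geqslant 0$ is twice the difference between the trace norm and the trace of $(I-H)\Sigma$. No estimator improves on the smoother uniformly by more than $G$. One explicit estimator achieves these improvements for all the smoothers at once, up to the additive term.

The gain $G$ is evaluated for heteroscedastic regression on $n$ equidistant points in the cosine basis. If the variance is a step function, the spectral cut-off of dimension $k\leqslant n/2$ has $G=\gamma\log k+O(1)$, where $\gamma$ is an explicit sum of Jensen–Shannon divergences over the jumps. Convex combinations of cut-offs can realize only a bounded part of this gain. If the variances are i.i.d., nondegenerate, and bounded away from zero and infinity, the gain for spline multipliers of growing effective dimension $o(n)$ is asymptotically an explicit positive fraction of their variance.

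Keywords: *aggregation; ordered smoothers; lower bounds; trace norm; Fisher–Hartwig asymptotics*

## 1 Introduction

An oracle inequality bounds the risk of an estimator by the least risk in a given family plus a remainder. For ordered smoothers in white noise, the order of the remainder is known. In terms of the oracle risk, Kneip [1] obtained a square root for the minimizer of the unbiased risk estimate. Exponential weighting [2] gives a logarithm [3], and Bellec and Yang [4] reached a constant by $Q$-aggregation. Optimal rates for general affine estimators in white noise are given in [5, 6].

For correlated noise, Dalalyan and Salmon [7] obtained, under conditions on the estimators, remainders proportional to the spectral norm of the covariance times a Kullback–Leibler divergence. Krymova [8] extended the logarithmic bound of [3] to correlated noise. Her motivation was heteroscedastic regression, where the noise becomes correlated in the basis that diagonalizes the smoothers.

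All these remainders are nonnegative. However, the oracle risk in [8] involves only the diagonal of the covariance matrix, although the whole matrix is known. It is therefore unclear whether zero is the limit of possible improvements. It is shown below that the limit is an explicit nonpositive function of the smoother. In the regression model of [8], one jump of the variance already makes the optimal remainder for the spectral cut-off a logarithm with a *negative* coefficient.

The improvement of a single linear estimator is classical. It goes back to Cohen's description of admissible linear estimators [9]; see Rao [10] for general covariances. The improved estimators, however, need not be symmetric or commute with one another, so the theory of ordered smoothers does not apply to them. The contribution of this paper is to show that the largest individual improvements can be achieved simultaneously, with a loss that does not depend on the condition number, and to compute their size.

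## 2 Problem Statement

The observations are
$$Y=\theta+\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\tag{1}$$
where $\theta\in\mathbb R^n$ is unknown and $\Sigma\succ0$ is known. The diagonal entries of $\Sigma$ are denoted by $\sigma_i^2$, and its extreme eigenvalues by $\sigma^2_{\min}$ and $\sigma^2_{\max}$. The risk of an estimator is $R(\hat\theta,\theta)=\mathsf E_\theta\|\hat\theta-\theta\|^2$. The operator, Frobenius, and trace norms are written as $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$.

**Definition 1.** *A finite set $\mathcal H\subset[0,1]^n$ is ordered if any two of its elements are comparable coordinatewise.*

The additional requirement of [8] that $h_i$ be nonincreasing in $i$ is not needed. For $h\in[0,1]^n$, put $\hat\theta^h_i=h_iY_i$ and $B_h=\operatorname{diag}(1-h_i)$. Then
$$R(\hat\theta^h,\theta)=\|B_h\theta\|^2+\sum_{i=1}^n\sigma_i^2h_i^2,$$
and the oracle risk is $r^{\mathcal H}(\theta)=\min_{h\in\mathcal H}R(\hat\theta^h,\theta)$.

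**Definition 2.** *A remainder $\Delta:\mathcal H\to\mathbb R$ is attainable if some estimator $\hat\theta$ satisfies*
$$R(\hat\theta,\theta)\leqslant\min_{h\in\mathcal H}\bigl[R(\hat\theta^h,\theta)+\Delta(h)\bigr]\quad\text{for all }\theta\in\mathbb R^n.$$

The attainable remainders will be described in terms of the *gain*
$$G(h)=2\bigl[\|B_h\Sigma\|_*-\operatorname{tr}(B_h\Sigma)\bigr]\geqslant0.\tag{2}$$

## 3 A Motivating Example

Consider the regression model
$$Z_i=f(x_i)+\sqrt{v_i}\,\varepsilon_i,\qquad x_i=\frac{i-1/2}{n},\quad i=1,\dots,n,\tag{3}$$
with known $v_i>0$ and independent standard Gaussian $\varepsilon_i$. Let $e_0(x)=1$ and $e_a(x)=\sqrt2\cos(\pi ax)$ for $a\geqslant1$. This is the basis used in [8] as an approximation to the Demmler–Reinsch basis of smoothing splines.

The matrix $\Psi_{ij}=e_{j-1}(x_i)/\sqrt n$ is orthogonal. Hence $Y=\Psi^\intercal Z$ follows (1) with
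$$\Sigma=\Psi^\intercal\operatorname{diag}(v_i)\Psi,$$
and the loss is the sum of squared errors at the design points. Two ordered families will be considered, the spectral cut-offs and the cubic spline multipliers:
$$h^{(k)}_j=\mathbf 1\{j\leqslant k\},\qquad h^\alpha_j=\frac1{1+[\alpha(j-1)]^4}.$$

The effect of correlation is visible already for $n=2$ and $(v_1,v_2)=(1,7)$. Here $\sigma_1^2=\sigma_2^2=4$ and $\Sigma_{12}=-3$. The cut-off $(Y_1,0)$ has risk $\theta_2^2+4$, while the estimator $(Y_1+\frac35Y_2,\ \frac15Y_2)$ has risk $\theta_2^2+2$.

In general, the estimator
$$Y-(\Sigma B_h^2\Sigma)^{1/2}\Sigma^{-1}Y\tag{4}$$
has the same squared bias as $\hat\theta^h$, and its variance is smaller by $G(h)$. This is the version of Cohen's construction [9] for the model (1).

## 4 Nested Exponential Weighting of Ordered Smoothers

The estimator is defined for $\sigma_{\max}=1$. In general, it is applied to $Y/\sigma_{\max}$ and the result is multiplied by $\sigma_{\max}$.

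Enumerate $\mathcal H$ as $h^1\geqslant\dots\geqslant h^m$ and put $M_j=\Sigma B_{h^j}^2\Sigma$. These matrices are distinct, and $0\preceq M_1\preceq\dots\preceq M_m\preceq I$. Let
$$\Phi(M)=\operatorname{tr}M^{1/2},\qquad V_j(z)=z^\intercal M_jz-2\Phi(M_j).$$
Since $\Phi(M_j)=\|B_{h^j}\Sigma\|_*$, one has
$$\operatorname{tr}\Sigma+\mathsf E_\theta V_j(\Sigma^{-1}Y)=R(\hat\theta^{h^j},\theta)-G(h^j).\tag{5}$$
The separation between two smoothers is measured by
$$\delta(j,k)=\Phi\Bigl(\frac{M_j+M_k}2\Bigr)-\frac{\Phi(M_j)+\Phi(M_k)}2 .$$
By Lemma 1 below, $\delta(j,k)>0$ for $j\ne k$, and $\delta$ is superadditive along $1,\dots,m$.

**Partitions.** Divide $\{1,\dots,m\}$ into consecutive blocks. The first block starts at $1$. A block starting at $i$ consists of all $j\geqslant i$ with $\delta(i,j)<2$; for these $j$, put $s_j=\delta(i,j)$.

Let $\mathcal P_0$ be the trivial partition. For $\ell\geqslant1$, two indices belong to the same cell of $\mathcal P_\ell$ if they lie in the same block and have the same value of $\lfloor64^{\ell-1}s_j/2\rfloor$. The partitions are nested and consist of singletons from some level on.

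**Weights.** Set
$$p_\ell=2^{-\ell-1},\qquad \tau_\ell=2^{5-\ell},\qquad c_\ell=\frac4{p_\ell\tau_\ell^2}=\frac{8^\ell}{128}.$$
Starting from $F_{\{j\}}=V_j$, define for $A\in\mathcal P_\ell$
$$F_A=-\tau_\ell\log\sum_{A'\in\mathcal P_{\ell+1},\,A'\subset A}\exp(-F_{A'}/\tau_\ell).$$
Give the cell of $\mathcal P_0$ weight $1$, and give each such $A'\subset A$ the weight
$$w_{A'}=w_A\exp[(F_A-F_{A'})/\tau_\ell].$$
Write $w_j=w_{\{j\}}$. All these quantities are functions of $z\in\mathbb R^n$.

**Estimator.** For $j,k$ in one cell of $\mathcal P_\ell$, let
$$N_{\ell jk}=\frac{M_j+M_k}2-c_\ell(M_j-M_k)^2 .$$
It is checked in Section 6 that $0\preceq N_{\ell jk}\preceq I$. The estimator is
$$\tilde\theta(Y)=Y-g(\Sigma^{-1}Y),\qquad g(z)=\sum_{\ell\geqslant0}p_\ell\sum_{A\in\mathcal P_\ell}\ \sum_{j,k\in A}\frac{w_jw_k}{w_A}\,N_{\ell jk}^{1/2}z.\tag{6}$$
The inner sums stop changing once all cells are singletons, so (6) is a finite mixture.

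For comparison, the two closest earlier results are recalled.

**Theorem 1** (Krymova [8]). *Let $\mathcal H$ be an ordered set of nonincreasing multipliers such that $\|h\|^2-\|h'\|^2\geqslant K_\circ(\|h\|_1-\|h'\|_1)$ for $h\geqslant h'$, with $K_\circ>0$. For $\beta\geqslant4$, the exponentially weighted aggregate $\bar\theta$ of [8] satisfies*
$$R(\bar\theta,\theta)\leqslant r^{\mathcal H}(\theta)+2\beta\sigma_{\max}^2\log\bigl[C\bigl(1+r^{\mathcal H}(\theta)/\sigma_{\min}^2\bigr)\bigr],$$
*where $C$ depends on $K_\circ$, $\beta$, $\sigma_{\max}/\sigma_{\min}$, and a bound on the norm of the Hadamard square of $\Sigma$.*

**Theorem 2** (Bellec and Yang [4]). *If $\Sigma=\sigma^2I$ and $\mathcal H$ is ordered, the risk of the $Q$-aggregate is at most $r^{\mathcal H}(\theta)+C\sigma^2$ with an absolute constant $C$.*

The main result is the following.

**Theorem 3.** *Let $\Sigma\succ0$ and let $\mathcal H$ be ordered.*

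*1) For every estimator $\hat\theta$ and every $h\in\mathcal H$,*
$$\sup_{\theta\in\mathbb R^n}\bigl[R(\hat\theta,\theta)-R(\hat\theta^h,\theta)\bigr]\geqslant-G(h).$$

*2) For all $\theta\in\mathbb R^n$, the estimator (6) satisfies*
$$R(\tilde\theta,\theta)\leqslant\min_{h\in\mathcal H}\bigl[R(\hat\theta^h,\theta)-G(h)\bigr]+260\,\sigma_{\max}^2 .$$

*Thus every attainable remainder is at least $-G$, and $-G+260\sigma_{\max}^2$ is attainable.*

Since $r^{\mathcal H}(\theta)\leqslant R(\hat\theta^h,\theta)$ for each $h$, the minimax excess risk follows at once.

**Corollary 1.** *Under the same assumptions,*
$$0\leqslant\inf_{\hat\theta}\sup_{\theta}\bigl[R(\hat\theta,\theta)-r^{\mathcal H}(\theta)\bigr]+\min_{h\in\mathcal H}G(h)\leqslant260\,\sigma_{\max}^2 .$$

A term of order $\sigma_{\max}^2$ cannot be omitted in general. Take $n=1$, $\Sigma=1$, and $\mathcal H=\{0,1\}$, so that $G=0$. Under the prior $\mathcal N(0,9)$, the Bayes risk is $0.9$, whereas
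$$\mathsf E\min(\theta^2,1)\leqslant1-\tfrac49(2\pi)^{-1/2}e^{-1/18}<0.84.$$

The next statement shows that the gain requires leaving the convex hull of the smoothers.

**Proposition 1.** *Let $\hat\theta_i=\hat h_i(Y)Y_i$, where $1\geqslant\hat h_1\geqslant\dots\geqslant\hat h_n\geqslant0$. Then, for $1\leqslant k\leqslant n$,*
$$\sup_\theta\bigl[R(\hat\theta,\theta)-R(\hat\theta^{h^{(k)}},\theta)\bigr]\geqslant-\sigma_k^2.$$

This covers selection, exponential weighting with any prior and temperature, and $Q$-aggregation of cut-offs.

## 5 Size of the Gain

The gain vanishes exactly when the smoother commutes with $\Sigma$.

**Proposition 2.** *For every $h\in[0,1]^n$,*
$$\frac1{4\sigma_{\max}^2}\sum_{i,j}\Sigma_{ij}^2(h_i-h_j)^2\leqslant G(h)\leqslant\frac1{\sigma_{\min}^2}\sum_{i,j}\Sigma_{ij}^2\bigl(\sqrt{1-h_i}-\sqrt{1-h_j}\bigr)^2 .$$

In the regression model (3), sharp constants can be found.

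**Theorem 4.** *In (3), let $v_i=v(x_i)$, where $v$ is a right-continuous step function with consecutive values $a_0,\dots,a_J>0$ and jump points $0<y_1<\dots<y_J<1$. Then, for all $n$ and $1\leqslant k\leqslant n/2$,*
$$\bigl|G(h^{(k)})-\gamma\log k\bigr|\leqslant C(v),$$
*where $C(v)$ depends only on the function $v$, and*
$$\gamma=\frac2{\pi^2}\sum_{s=1}^J\Bigl[a_{s-1}\log\frac{2a_{s-1}}{a_{s-1}+a_s}+a_s\log\frac{2a_s}{a_{s-1}+a_s}\Bigr].$$

The constant $\gamma$ is positive unless $v$ is constant. For $\mathcal H=\{h^{(k)}:1\leqslant k\leqslant n/2\}$, Theorems 3 and 4 give
$$R(\tilde\theta,\theta)\leqslant\min_{1\leqslant k\leqslant n/2}\bigl[R(\hat\theta^{h^{(k)}},\theta)-\gamma\log k\bigr]+C'(v).$$
No estimator satisfies such a bound for all $n$ with a coefficient larger than $\gamma$. By Proposition 1, no convex aggregate of cut-offs satisfies it with any positive coefficient.

For irregular variances, the gain is of the same order as the variance of the smoother. In the next theorem, the $v_i$ are drawn at random and then revealed to the statistician.

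**Theorem 5.** *In (3), let $v_1,\dots,v_n$ be i.i.d. with values in $[v_-,v_+]\subset(0,\infty)$. For $t\in[0,1]$, put*
$$\Gamma(t)=2t\,\mathsf Ev_1+\frac2\pi\int_0^\infty\log\Bigl[(1-t)^2+(2t-t^2)\,\mathsf E\frac{u^2}{u^2+v_1^2}\Bigr]du .$$
*Then $\Gamma(t)\geqslant t^2\operatorname{Var}(v_1)/(2v_+)$, and for every nonrandom $h\in[0,1]^n$,*
$$\mathsf E\Bigl|G(h)-\sum_{j=1}^n\Gamma(h_j)\Bigr|\leqslant C(v_-,v_+)\Bigl(\frac{\|h\|_1}{\sqrt n}+\frac{\|h\|_1^2}n\Bigr).\tag{7}$$
*In particular, if the law of $v_1$ is fixed, $\alpha\to0$, and $\alpha n\to\infty$, then, in probability,*
$$\frac{G(h^\alpha)}{\sum_j\sigma_j^2(h_j^\alpha)^2}\longrightarrow\frac{\int_0^\infty\Gamma\bigl((1+x^4)^{-1}\bigr)dx}{\mathsf Ev_1\int_0^\infty(1+x^4)^{-2}dx}.\tag{8}$$

For example, let $v_1$ equal $1$ or $7$ with equal probabilities. Then $\mathsf Ev_1=4$ and
$$\mathsf E\frac{u^2}{u^2+v_1^2}=\frac{u^2(u^2+25)}{(u^2+1)(u^2+49)},$$
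so $\Gamma(1)=2$ by (9) below. Hence the variance term of a cut-off with $1\ll k\ll n$ can be asymptotically halved in the oracle inequality, and it cannot be reduced further.

## 6 Proofs

The lower bound follows from a Gaussian prior for which (4) is the Bayes estimator in the limit. For the upper bound, Stein's risk estimate of a mixture is bounded in terms of the Fisher information of its weights. The corrections $c_\ell(M_j-M_k)^2$ cancel this information, and the concavity of $\Phi$ pays for both the corrections and the entropy of the weights, up to a constant.

Several ideas come from earlier work. Stein's formula [11] is applied to mixtures as in [2, 7]. Inequality (12) is a form of the IMS localization formula [12]. Superadditivity along an ordered family is used for chaining in [4], and exponential weights on several scales appear in [13].

The following integrals, valid for $s,t>0$, are used repeatedly:
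$$\int_0^\infty\log\Bigl(1+\frac{t^2}{u^2}\Bigr)du=\pi t,\qquad\int_0^\infty\frac{du}{(u^2+s^2)(u^2+t^2)}=\frac\pi{2st(s+t)}.\tag{9}$$
The first one gives
$$\Phi(M)=\frac1\pi\int_0^\infty\log\det(I+u^{-2}M)\,du.\tag{10}$$

### 6.1 Lower bounds

*Proof of Theorem 3, part 1.* Write $B=B_h$. For $0<\epsilon<1$, let
$$T=\bigl(\Sigma[(1-\epsilon)B^2+\epsilon I]\Sigma\bigr)^{1/2}.$$
The square root is operator monotone, so $0\prec T\preceq\Sigma$. Hence $K=\Sigma T^{-1}\Sigma-\Sigma\succeq0$.

Under the prior $\mathcal N(0,K)$, the average risk of any estimator is at least
$$\operatorname{tr}[\Sigma-\Sigma(K+\Sigma)^{-1}\Sigma]=\operatorname{tr}\Sigma-\operatorname{tr}T .$$
Since $\Sigma B^2\Sigma\preceq T^2$, the average risk of $\hat\theta^h$ is
$$\operatorname{tr}[B^2(K+\Sigma)]-2\operatorname{tr}(B\Sigma)+\operatorname{tr}\Sigma\leqslant\operatorname{tr}T-2\operatorname{tr}(B\Sigma)+\operatorname{tr}\Sigma .$$
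The supremum in question is therefore at least $-2[\operatorname{tr}T-\operatorname{tr}(B\Sigma)]$. This tends to $-G(h)$ as $\epsilon\to0$. ∎

*Proof of Proposition 1.* Let $\theta_k=t$ and let all other coordinates be zero. The cut-off has risk $\sum_{i\leqslant k}\sigma_i^2$. Put $S=\sum_{i<k}\xi_i^2$. Since $\hat h_i\geqslant\hat h_k$ for $i<k$,
$$\|\hat\theta-\theta\|^2\geqslant\min_{a\in\mathbb R}\bigl\{a^2S+[a(t+\xi_k)-t]^2\bigr\}=\frac{t^2S}{S+(t+\xi_k)^2}.$$
The right-hand side tends to $S$ as $t\to\infty$. Fatou's lemma completes the proof. ∎

### 6.2 The upper bound

Here $\sigma_{\max}=1$.

**Lemma 1.** *Let $i\leqslant j\leqslant k$, $D=M_k-M_j$, and $\bar M=(M_j+M_k)/2$. Then:*

*(a) $\delta(i,k)\geqslant\delta(i,j)+\delta(j,k)$;*

*(b) $\|D\|_{\rm op}^2\leqslant32\,\delta(j,k)$;*

*(c) if $c\geqslant0$ and $c\|D\|_{\rm op}\leqslant1/2$, then $N=\bar M-cD^2$ satisfies $M_j\preceq N\preceq\bar M$ and*
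$$\Phi(N)\geqslant\frac{\Phi(M_j)+\Phi(M_k)}2+(1-32c)\,\delta(j,k).$$

*Proof.* One may assume that all the matrices $M_j$ are positive definite, by replacing them with $(1-\epsilon)M_j+\epsilon I$ and letting $\epsilon\to0$.

(a) For $X\succ0$ and $Q\succeq0$,
$$\Phi(X+Q)-\Phi(X)=\frac12\int_0^1\operatorname{tr}[Q(X+tQ)^{-1/2}]\,dt.$$
The function $x^{-1/2}$ is operator decreasing. Hence, for $P\succeq0$,
$$\Phi(X+Q)+\Phi(X+P)\geqslant\Phi(X)+\Phi(X+P+Q).$$
With $X=(M_i+M_j)/2$, $P=(M_j-M_i)/2$, and $Q=(M_k-M_j)/2$, this is (a).

(b) Work in an eigenbasis of $\bar M$, with eigenvalues $t_a^2$, where $0<t_a\leqslant1$. Put
$$K_u=\tfrac12(\bar M+u^2I)^{-1/2}D(\bar M+u^2I)^{-1/2}.$$
Then $\|K_u\|_{\rm op}<1$. By (10) and (9),
$$\delta(j,k)=-\frac1{2\pi}\int_0^\infty\log\det(I-K_u^2)\,du\geqslant\frac1{2\pi}\int_0^\infty\|K_u\|_F^2\,du=\frac1{16}\sum_{a,b}\frac{D_{ab}^2}{t_at_b(t_a+t_b)}.$$
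Moreover,
$$\frac1{t_at_b(t_a+t_b)}=\frac{t_a^{-1}+t_b^{-1}}{(t_a+t_b)^2}\geqslant\frac{t_a^{-1}+t_b^{-1}}4.$$
Therefore,
$$\operatorname{tr}(D^2\bar M^{-1/2})\leqslant32\,\delta(j,k).\tag{11}$$
Since $\bar M\preceq I$, this proves (b).

(c) As $D\succeq0$, one has $cD^2\preceq D/2$. Thus $M_j\preceq N\preceq\bar M$, and
$$\Phi(N)=\operatorname{tr}(NN^{-1/2})\geqslant\operatorname{tr}(N\bar M^{-1/2})=\Phi(\bar M)-c\operatorname{tr}(D^2\bar M^{-1/2}).$$
It remains to apply (11). ∎

*Proof of Theorem 3, part 2.*

**Step 1: the partitions.** If $j\leqslant k$ lie in one block, Lemma 1(a) gives $\delta(j,k)\leqslant s_k-s_j$. Hence, within a cell of $\mathcal P_\ell$ with $\ell\geqslant1$,
$$\delta(j,k)\leqslant2\cdot64^{1-\ell},\qquad\|M_j-M_k\|_{\rm op}\leqslant8^{2-\ell}.$$
The second bound follows from Lemma 1(b), and it is trivially true for $\ell=0$. So Lemma 1(c) applies to every $N_{\ell jk}$. For $\ell\geqslant1$, each cell of $\mathcal P_\ell$ contains at most $64$ cells of $\mathcal P_{\ell+1}$.

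Let $b(j)$ be the number of the block containing $j$. The first indices of two consecutive blocks have $\delta\geqslant2$. By Lemma 1(a),
$$\delta(j,k)\geqslant2\bigl(|b(j)-b(k)|-1\bigr)_+ .$$

**Step 2: Stein's formula.** The field $g$ is smooth, and it and its first derivatives grow at most polynomially. Put $\mathcal Sg=\|g\|^2-2\operatorname{div}g$, and let $g'$ be the Jacobian matrix. Gaussian integration by parts gives
$$\mathsf E_\theta\,\xi^\intercal g(\Sigma^{-1}Y)=\mathsf E_\theta\operatorname{tr}\bigl[\Sigma\, g'(\Sigma^{-1}Y)\,\Sigma^{-1}\bigr]=\mathsf E_\theta(\operatorname{div}g)(\Sigma^{-1}Y).$$
Thus $R(\tilde\theta,\theta)=\operatorname{tr}\Sigma+\mathsf E_\theta(\mathcal Sg)(\Sigma^{-1}Y)$. By (5), it suffices to prove that $\mathcal Sg\leqslant\min_jV_j+260$ at every point $z$.

For a mixture $g=\sum_\omega\mu_\omega g_\omega$ with smooth positive weights summing to one,
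$$\mathcal Sg=\sum_\omega\mu_\omega\Bigl[\mathcal Sg_\omega-\|g_\omega-g\|^2-2\langle\nabla\log\mu_\omega,g_\omega-g\rangle\Bigr]\leqslant\sum_\omega\mu_\omega\Bigl[\mathcal Sg_\omega+\|\nabla\log\mu_\omega\|^2\Bigr].\tag{12}$$
Let $\mu_\ell(j,k)=w_jw_k/w_A$ for $j,k\in A\in\mathcal P_\ell$. This is a probability distribution on pairs, and both its marginals equal $w$. Denote averaging over it by $\langle\cdot\rangle_\ell$. Applied to (6), inequality (12) gives
$$\mathcal Sg\leqslant\sum_\ell p_\ell\bigl\langle z^\intercal N_{\ell jk}z-2\Phi(N_{\ell jk})\bigr\rangle_\ell+\sum_\ell p_\ell\bigl\langle\|\nabla\log\mu_\ell\|^2\bigr\rangle_\ell .\tag{13}$$

**Step 3: the Fisher information.** Let $A_r(j)$ be the cell of $\mathcal P_r$ containing $j$, and put
$$q_r(j)=\frac{w_{A_{r+1}(j)}}{w_{A_r(j)}}=\exp\frac{F_{A_r(j)}-F_{A_{r+1}(j)}}{\tau_r}.$$
Induction from the singletons gives $\nabla F_A=\sum_{j\in A}(w_j/w_A)\nabla V_j$. Hence, for $j\sim w$, the vector $\nabla\log q_r(j)$ has conditional mean zero given $A_r(j)$. By the conditional Jensen inequality,
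$$\mathcal I_r:=\sum_jw_j\|\nabla\log q_r(j)\|^2\leqslant\frac1{\tau_r^2}\sum_jw_j\|\nabla V_j-\nabla F_{A_r(j)}\|^2=\frac2{\tau_r^2}\bigl\langle\|(M_j-M_k)z\|^2\bigr\rangle_r .$$

A pair with law $\mu_\ell$ is generated by descending the partitions, with the first $\ell$ steps shared and the later steps made independently. The vector $\nabla\log\mu_\ell$ is the sum of the terms $\nabla\log q_r$ over these steps. Each term has conditional mean zero given the preceding steps, so the terms are orthogonal. Each level occurs at most twice. Consequently, for every $\ell$,
$$\bigl\langle\|\nabla\log\mu_\ell\|^2\bigr\rangle_\ell\leqslant2\sum_r\mathcal I_r\leqslant\sum_rp_rc_r\bigl\langle z^\intercal(M_j-M_k)^2z\bigr\rangle_r .$$

In (13), this bound is cancelled exactly by the corrections in $z^\intercal N_{\ell jk}z$. Lemma 1(c) now yields
$$\mathcal Sg\leqslant\sum_jw_jV_j-2\sum_\ell p_\ell(1-32c_\ell)\langle\delta\rangle_\ell .$$
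For $\ell=0$, one has $2p_0(1-32c_0)=3/4$. For $\ell\geqslant1$, Step 1 gives $64p_\ell c_\ell\langle\delta\rangle_\ell\leqslant2\cdot16^{1-\ell}$. Therefore,
$$\mathcal Sg\leqslant\sum_jw_jV_j-\frac34\langle\delta\rangle_0+\frac{32}{15}.\tag{14}$$

**Step 4: the entropy.** Let $F=F_{\{1,\dots,m\}}$. Then $F\leqslant\min_jV_j$ and $V_j=F-\sum_r\tau_r\log q_r(j)$. Average this identity over $w$. At each level $r\geqslant1$, the conditional entropy is at most $\log64$, and $\sum_{r\geqslant1}\tau_r=32$. Thus
$$\sum_jw_jV_j\leqslant\min_jV_j+32\,\mathcal E+32\log64,\tag{15}$$
where $\mathcal E$ is the entropy of $b(j)$ under $w$.

Take $\lambda=3/64$. For each fixed $k$, the Gibbs inequality gives
$$\mathcal E\leqslant\lambda\sum_jw_j\bigl(|b(j)-b(k)|-1\bigr)_++\log\sum_{d\in\mathbb Z}e^{-\lambda(|d|-1)_+}.$$
The last sum is at most $3+2/\lambda<46$. Averaging over $k\sim w$ and using Step 1, one obtains
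$$32\,\mathcal E\leqslant\tfrac34\langle\delta\rangle_0+32\log46.$$
Together with (14) and (15), this gives
$$\mathcal Sg-\min_jV_j\leqslant32\log46+32\log64+\frac{32}{15}<260.\qquad∎$$

### 6.3 Evaluation of the gain

*Proof of Proposition 2.* Write $B=B_h$ and take the polar decomposition $B\Sigma=UT$, with $U$ orthogonal and $0\preceq T\preceq\sigma_{\max}^2I$. Then
$$G(h)=2\operatorname{tr}[(I-U)T]=\|(U-I)T^{1/2}\|_F^2 .$$
Since $B\Sigma-\Sigma B=(U-I)T-T(U-I)^\intercal$, it follows that $\|B\Sigma-\Sigma B\|_F\leqslant2\sigma_{\max}\sqrt{G(h)}$. This is the first inequality.

For the second, put $L=B^{1/2}$ and $X=(U^\intercal-I)L$. Then
$$\frac{G(h)}2=\operatorname{tr}(XL\Sigma)=-\frac12\|X\Sigma^{1/2}\|_F^2+\operatorname{tr}[X(L\Sigma-\Sigma L)]\leqslant\frac{\|L\Sigma-\Sigma L\|_F^2}{2\sigma_{\min}^2}.\qquad∎$$

Both remaining proofs use a determinant formula. Let
$$\rho_u(v)=\frac{u^2}{u^2+v^2},\qquad W_u=\rho_u(\Sigma),\qquad S=(I-B_h^2)^{1/2}.$$
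By Sylvester's determinant identity,
$$\frac{\det(u^2I+\Sigma B_h^2\Sigma)}{\det(u^2I+\Sigma^2)}=\det[I-S(I-W_u)S]=\det(B_h^2+SW_uS).$$
Hence, by (2) and (10),
$$G(h)=2\sum_jh_j\sigma_j^2+\frac2\pi\int_0^\infty\log\det(B_h^2+SW_uS)\,du.\tag{16}$$

*Proof of Theorem 4.* For a function $\varphi$ on $[0,1]$, define the matrices
$$T_{k,n}(\varphi)=\Bigl(\frac1n\sum_{i=1}^n\varphi(x_i)e_a(x_i)e_b(x_i)\Bigr)_{a,b=0}^{k-1},\qquad T_k(\varphi)=\Bigl(\int_0^1\varphi\,e_ae_b\,dx\Bigr)_{a,b=0}^{k-1}.$$
Both equal $I$ for $\varphi=1$. Therefore,
$$\Lambda(\varphi)=\log\det T_{k,n}(e^\varphi)-\operatorname{tr}T_{k,n}(\varphi)$$
does not change when a constant is added to $\varphi$.

For $d\in\mathbb C^J$, put $\varphi_d=\sum_sd_s\mathbf 1_{[y_s,1]}$. By (9), $\Sigma=-\pi^{-1}\int_0^\infty\log W_u\,du$. So (16) becomes
$$G(h^{(k)})=\frac2\pi\int_0^\infty\Lambda(\varphi_{d(u)})\,du,\qquad d_s(u)=\log\frac{u^2+a_{s-1}^2}{u^2+a_s^2}.\tag{17}$$
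It will be shown that, uniformly in $1\leqslant k\leqslant n/2$ and in $d$ from a compact subset of $\mathbb R^J$,
$$\Lambda(\varphi_d)=\frac{\log k}{4\pi^2}\sum_sd_s^2+O(\|d\|_1).\tag{18}$$

**Step 1: passage to integrals.** For an absolute constant $C$,
$$\|T_{k,n}(\mathbf 1_{[0,y)})-T_k(\mathbf 1_{[0,y)})\|_*\leqslant C,\qquad k\leqslant n/2,\quad 0<y<1.\tag{19}$$
To prove this, let $y'=n^{-1}\#\{i:x_i<y\}$. Then $|y-y'|\leqslant1/n$. Since $\sum_{a<k}e_a^2\leqslant2k$, replacing $y$ by $y'$ in $T_k$ changes it by at most $2k/n$ in trace norm. Next, for integers $|j|\leqslant n$,
$$\frac1n\sum_{i\leqslant ny'}\cos(\pi jx_i)-\int_0^{y'}\cos(\pi jx)\,dx=\frac{\sin(\pi jy')}n\,\eta\Bigl(\frac jn\Bigr),\qquad\eta(t)=\frac1{2\sin(\pi t/2)}-\frac1{\pi t}.$$
The function $\eta$ is analytic in $|t|<2$, so its Taylor coefficients $\eta_p$ are absolutely summable.

The remaining difference in (19) is the sum of the two matrices obtained by taking $j=a-b$ and $j=a+b$, with the zeroth row and column divided by $\sqrt2$. Each matrix $(\sin\pi(a\pm b)y')_{a,b}$ has trace norm at most $k$, being the average of two complex rank-one matrices of norm $k$. Entrywise multiplication by $(a\pm b)/n$ is the map $X\mapsto DX\pm XD$ with $D=\operatorname{diag}(a/n)$. This map does not increase the trace norm, because $\|D\|_{\rm op}\leqslant1/2$. So the remaining difference has trace norm at most $2(k/n)\sum_p|\eta_p|$, which proves (19).

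For $d$ in a compact real set, the jumps of $e^{\varphi_d}$ are $O(\|d\|_1)$. Both $T_{k,n}(e^{\varphi_d})$ and $T_k(e^{\varphi_d})$ dominate $(\min e^{\varphi_d})I$. On the matrices dominating $cI$, the function $\log\det$ is $c^{-1}$-Lipschitz in trace norm. By (19) and linearity, replacing $T_{k,n}$ with $T_k$ therefore changes $\Lambda(\varphi_d)$ by $O(\|d\|_1)$.

**Step 2: Fisher–Hartwig asymptotics.** Let $f_j$ be the Fourier coefficients of the even symbol $f(e^{i\pi x})=\exp\varphi_d(|x|)$, $|x|\leqslant1$. Then
$$2\det T_k(e^{\varphi_d})=\det(f_{a-b}+f_{a+b})_{a,b=0}^{k-1}.$$
Apply the theorem of Deift, Its, and Krasovsky [14, Theorem 1.25, case (1.43), and Remark 1.6], with no root singularities and with jump parameters $\beta_s=id_s/(2\pi)$. It states that, as $k\to\infty$,
$$\det T_k(e^{\varphi_d})=E(d)\exp\Bigl(k\int_0^1\varphi_d\,dx\Bigr)\,k^{\sum_sd_s^2/(4\pi^2)}\,(1+o(1)),$$
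uniformly on compact subsets of $\{d:\max_s|\operatorname{Im}d_s|<\pi\}$. Here $E$ is continuous and does not vanish.

The partial sums of $\sum_a\sin(at)/a$ are uniformly bounded. Hence
$$\operatorname{tr}T_k(\varphi_d)-k\int_0^1\varphi_d\,dx=-\sum_sd_s\sum_{a=1}^{k-1}\frac{\sin(2\pi ay_s)}{2\pi a}=O(\|d\|_1).$$
Consider the entire functions
$$Q_k(d)=\det T_k(e^{\varphi_d})\,\exp[-\operatorname{tr}T_k(\varphi_d)]\;k^{-\sum_sd_s^2/(4\pi^2)}.$$
They are bounded on the unit polydisc uniformly in $k$, and $Q_k(0)=1$. By Cauchy's estimates, $Q_k(d)=1+O(\|d\|_1)$ near zero. On compact real sets, they are positive and bounded away from zero and infinity uniformly in $k$. Thus $\log Q_k(d)=O(\|d\|_1)$ on such sets. With Step 1, this proves (18).

**Step 3: integration.** The function $\|d(u)\|_1$ is bounded and integrable on $(0,\infty)$, so (18) can be substituted into (17). Write
$$\log\frac{u^2+b^2}{u^2+a^2}=\int_a^b\frac{2t\,dt}{u^2+t^2}.$$
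By (9),
$$\int_0^\infty\log^2\frac{u^2+b^2}{u^2+a^2}\,du=2\pi\int_a^b\!\!\int_a^b\frac{ds\,dt}{s+t}=4\pi\Bigl[a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\Bigr].$$
This gives the stated value of $\gamma$. ∎

*Proof of Theorem 5.* Below, $C$ depends only on $v_-$ and $v_+$. Put
$$\bar\rho_u=\mathsf E\rho_u(v_1),\qquad \zeta_i=\frac{\rho_u(v_i)}{\bar\rho_u}-1,\qquad L_u=B_h^2+\bar\rho_uS^2.$$
The $\zeta_i$ are independent and centered, and
$$1+\zeta_i\geqslant\frac{v_-^2}{v_+^2},\qquad|\zeta_i|\leqslant\epsilon(u):=\frac{v_+^2-v_-^2}{u^2+v_-^2}.$$
Let $\psi_i^\intercal$ be the $i$th row of $\Psi$, and let $\chi_i=(\bar\rho_uS^2L_u^{-1})^{1/2}\psi_i$. Then
$$L_u^{-1/2}(B_h^2+SW_uS)L_u^{-1/2}=I+X_u,\qquad X_u=\sum_i\zeta_i\chi_i\chi_i^\intercal .$$
Formula (16) gives
$$G(h)-\sum_j\Gamma(h_j)=2\sum_jh_j(\sigma_j^2-\mathsf Ev_1)+\frac2\pi\int_0^\infty\log\det(I+X_u)\,du.\tag{20}$$

Since $L_u\succeq\bar\rho_uI$, one has $\sum_i\chi_i\chi_i^\intercal=\bar\rho_uS^2L_u^{-1}\preceq S^2\preceq I$. Hence $I+X_u\succeq(v_-/v_+)^2I$, and so
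$$|\log\det(I+X_u)|\leqslant|\operatorname{tr}X_u|+C\|X_u\|_F^2 .$$
The bounds $S_{jj}^2\leqslant2h_j$ and $\Psi_{ij}^2\leqslant2/n$ give $\|\chi_i\|^2\leqslant4\|h\|_1/n$. By independence,
$$\mathsf E(\operatorname{tr}X_u)^2=\mathsf E\|X_u\|_F^2=\mathsf E\zeta_1^2\sum_i\|\chi_i\|^4\leqslant\frac{16\,\epsilon(u)^2\|h\|_1^2}n .$$
Similarly, $\sum_jh_j\sigma_j^2=\sum_iv_i\sum_jh_j\Psi_{ij}^2$ has mean $\|h\|_1\mathsf Ev_1$ and variance at most $C\|h\|_1^2/n$. Both $\epsilon$ and $\epsilon^2$ are integrable, so (20) implies (7).

For $h=(t,0,\dots,0)$, Proposition 2 gives
$$G(h)\geqslant\frac{t^2}{2v_+}\Bigl[\frac1n\sum_iv_i^2-\Bigl(\frac1n\sum_iv_i\Bigr)^2\Bigr].$$
Taking expectations and letting $n\to\infty$ in (7) proves the lower bound on $\Gamma$.

Finally, $\Gamma$ is continuous by dominated convergence, and $0\leqslant\Gamma(t)\leqslant2t\,\mathsf Ev_1$. Thus the Riemann sums $\alpha\sum_j\Gamma(h_j^\alpha)$ converge to the numerator of the limit in (8). Since $\|h^\alpha\|_1=O(1/\alpha)$, the error in (7) is $o(1/\alpha)$. The variance bound above, applied to the multiplier $((h_j^\alpha)^2)_j$, shows that $\alpha\sum_j\sigma_j^2(h_j^\alpha)^2$ converges in probability to the denominator. ∎

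## 7 Concluding Remarks

For ordered smoothers in Gaussian noise with known nonsingular covariance, the optimal remainder is $-G$ up to an absolute multiple of $\sigma_{\max}^2$. Even with the gain discarded, Theorem 3 gives a bound free of the logarithm, the condition number, and the extra condition on $\mathcal H$ in Theorem 1. It does so with a different estimator, which uses the whole covariance matrix.

The constant $260$ has not been optimized. The logarithmic gain from a single jump exceeds $260\sigma_{\max}^2$ only for extremely large $k$, so Theorem 4 describes a theoretical limit. In the two-valued example after Theorem 5, the leading term $2k$ exceeds it for $k>910$. The best additive constant remains open, as does the part of the gain that survives when $\Sigma$ has to be estimated.

## References

[1] Kneip, A. 1994. Ordered linear smoothers. *Ann. Stat.* 22:835–866.

[2] Leung, G., and A. Barron. 2006. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52(8):3396–3410.

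[3] Chernousova, E., Yu. Golubev, and E. Krymova. 2013. Ordered smoothers with exponential weighting. *Electron. J. Statist.* 7:2395–2419.

[4] Bellec, P. C., and D. Yang. 2020. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *37th International Conference on Machine Learning Proceedings*. arXiv:1905.12517.

[5] Bellec, P. C. 2018. Optimal bounds for aggregation of affine estimators. *Ann. Stat.* 46:30–59.

[6] Peng, J. 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

[7] Dalalyan, A. S., and J. Salmon. 2012. Sharp oracle inequalities for aggregation of affine estimators. *Ann. Stat.* 40:2327–2355.

[8] Krymova, E. A. 2015. Aggregation of ordered smoothers in colored noise. *Machine Learning and Data Analysis* 1(13). DOI: 10.21469/22233792.1.13.01.

[9] Cohen, A. 1966. All admissible linear estimates of the mean vector. *Ann. Math. Stat.* 37:458–463.

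[10] Rao, C. R. 1976. Estimation of parameters in a linear model. *Ann. Stat.* 4:1023–1037.

[11] Stein, C. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Stat.* 9:1135–1151.

[12] Cycon, H. L., R. G. Froese, W. Kirsch, and B. Simon. 1987. *Schrödinger operators, with application to quantum mechanics and global geometry*. Berlin: Springer-Verlag.

[13] Gaillard, P., and S. Gerchinovitz. 2015. A chaining algorithm for online nonparametric regression. *28th Conference on Learning Theory Proceedings*.

[14] Deift, P., A. Its, and I. Krasovsky. 2011. Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities. *Ann. Math.* 174:1243–1299. Numbering as in arXiv:0905.0443.
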